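# Inference about predictive ability when there are proportionally many predictors

Claude

*Autonomous unpublished manuscript*

### Abstract

Anatolyev (2007) obtained a bias-corrected test of population predictive ability for a linear model with $m$ predictors and $R$ regression observations, assuming $m^2/R\to0$ and martingale difference errors. We construct a t statistic that is asymptotically standard normal when $m$ is as large as a fixed fraction of $R$. The data are mixing time series with finitely many moments, and the model may be misspecified or estimated with instruments. The result covers polynomial criteria with zero or non-zero expected score, including comparisons of nested and non-nested models. For sufficiently smooth non-polynomial criteria, $m$ may be any power of $R$ below one. When the regression and prediction samples have comparable lengths, the linear order of $m$ cannot be improved.

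# 1 Introduction

A test in the tradition of Diebold and Mariano (1995) and West (1996) concerns the mean $Ef$ of a prediction criterion at population parameters, so it must allow for the noise in estimated parameters. Anatolyev (2007) studied this noise when $m$ coefficients are estimated once from $R$ observations and evaluated on $P$ further observations. His main theorem treats criteria whose expected derivative, the "expected score", vanishes. It states that if
$$m^2/R\to0,\qquad Pm^2/R^2\to\mu_1\in(0,\infty),\tag{1}$$
then the average criterion is asymptotically normal with the usual variance and an estimable bias. He suggests that martingale difference errors are needed once $m$ grows, and that meaningful testing requires $m/R\to0$.

We show that neither is needed. For polynomial criteria such as the mean squared prediction error (MSPE), we replace (1) by
$$m/R\le\gamma_0,\qquad Pm/R^2=O(1),$$
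where $\gamma_0>0$ is a constant. The second condition can often be dropped. If $m/R$ and $Pm/R^2$ both tend to zero, our statistic behaves as if the parameters were known. The errors need only be uncorrelated with the instruments.

Two of our assumptions are stronger than Anatolyev's. We bound moments in every direction rather than coordinate by coordinate, and we show that coordinatewise bounds cannot suffice. We also require a weak form of absolute regularity.

Later work on predictive ability does not reach this range. Calhoun (2014) allows proportionally many predictors, but his hypothesis concerns the accuracy of the estimated model rather than $Ef$. Escanciano and Parra (2024) and Quaini (2026) do consider $Ef$, but need squared estimation errors of order $o(P^{-1/2})$. For unstructured coefficients and $P\asymp R$ this again means $m=o(\sqrt R)$. Mikusheva and Sølvsten (2024) show that least squares can be inconsistent with proportionally many weakly exogenous regressors. They correct linear contrasts under IID errors and linear feedback over finitely many periods.

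More is known for independent observations. Kline, Saggio and Sølvsten (2020) treat quadratic forms in proportionally many coefficients when the conditional mean is linear. Without linearity, higher order influence functions reach dimensions within a logarithmic factor of the sample size (Liu et al., 2017); see Chang and Kuchibhotla (2026) and Liu et al. (2026) for recent developments. Our method is closest to that of Kong and Valiant (2018), who approximate an inverse covariance matrix by a polynomial of degree $j$ and estimate the polynomial without bias. Their error bound contains a factor $j^{O(j)}$. Our key step, Lemma 2, obtains a factor $C^j$, for dependent data and without independent coordinates. This is what permits $m\asymp R$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|X\|_r=(E|X|^r)^{1/r}$, and $\underline\lambda$ for the smallest eigenvalue. The data distribution may change with $R$. The positive constants $c$ and $C$ do not, although they may vary between occurrences.

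Section 2 gives the assumptions and the estimator. Sections 3 and 4 treat zero and non-zero expected scores, and section 5 applies the results to model comparison. Proofs are in the appendices.

# 2 Setup and asymptotic framework

Consider the model
$$y_t=x_t'\beta+u_t,\qquad E[z_tu_t]=0,$$
where $y_t$ and $u_t$ are $p\times1$, the predictors $x_t$ and instruments $z_t$ are $m\times p$, and $p$ is fixed. A single equation has $p=1$, and two competing models can be stacked with $p=2$. The criterion is a Borel function $f_t(b)=f(w_t,b)$, where $w_t$ contains $y_t,x_t,z_t$ and any other variables that are needed. Put $f_t=f_t(\beta)$ and $Ef=E[f_t]$. The first $R$ observations form the regression sample and the next $P$ the prediction sample.

**Assumption 1** *For some $\nu>1$,*

(i) *$\{w_t\}$ is strictly stationary, and its strong mixing coefficients satisfy $\sum_{i\ge1}i\alpha_i^{1-1/\nu}\le C$,*

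(ii) *$\|\beta\|\le C$, $E\|u_t\|^{8\nu}\le C$, and $E\|x_t'v\|^{8\nu}+E\|z_t'v\|^{8\nu}\le C$ for every unit vector $v$.*

**Assumption 2** *The singular values of $Q_{zx}=E[z_tx_t']$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$.*

Assumptions 1(i) and 2 are as in Anatolyev (2007). They allow serial correlation, heteroskedasticity and nonlinear feedback from errors to predictors.

**Assumption 3** *For a fixed integer $s\ge2$ there are symmetric $q$-linear forms $F_{q,t}$, functions of $w_t$, such that*
$$f_t(\beta+\delta)=\sum_{q=0}^sF_{q,t}[\delta,\dots,\delta]+r_t(\delta),$$
*where*

(i) *$\|F_{q,t}[v_1,\dots,v_q]\|_{4\nu}\le C$ for all unit vectors $v_1,\dots,v_q$,*

(ii) *$\|r_t(\delta)\|_2\le C\|\delta\|^{s+1}$ for $\|\delta\|\le1$.*

We call the criterion *polynomial* if $r_t\equiv0$. For the mean error, the MSPE and differences of MSPEs, Assumption 3 with $s=2$ follows from Assumption 1. Let $V_f$, $V_{\partial f}$ and $V_{zu}$ be the long-run variances of $f_t$, $F_{1,t}$ and $z_tu_t$, and put
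$$Q_{\partial f}=E[F_{1,t}],\qquad Q_{\partial^2f}=2E[F_{2,t}],\qquad\Sigma_\beta=Q_{zx}^{-1}V_{zu}Q_{zx}'^{-1}.$$

The estimator uses a step size $\eta>0$, an even integer $n$ and an integer gap $g\ge1$. Cut the regression sample into $2sn$ consecutive stretches of length $\lfloor R/(2sn)\rfloor$, and the prediction sample into $2n$ stretches of length $\lfloor P/(2n)\rfloor$. Discard leftover observations and the last $g$ observations of each stretch. Join consecutive stretches in pairs, calling a pair a *block* and its two stretches *halves*. There are $N=(s+1)n$ blocks. Divide the regression blocks into $s$ groups of $n$.

Let $\hat Q_i$ and $\hat\mu_i$ be the averages of $z_tx_t'$ and $z_ty_t$ over block $i$. Given an ordering $i_1,\dots,i_n$ of group $k$, start from $b_0=0$ and compute
$$b_h=b_{h-1}+\eta\,\hat Q_{i_{2h}}'\left(\hat\mu_{i_{2h-1}}-\hat Q_{i_{2h-1}}b_{h-1}\right),\qquad h=1,\dots,n/2.\tag{2}$$
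Let $\tilde\beta_k$ be the average of $b_{n/2}$ over all $n!$ orderings.

Recursion (2) is the iteration of Landweber (1951) with fresh data in every factor, which makes its bias negligible. For a single ordering the noise compounds from step to step, because a block may have far fewer than $m$ observations. Averaging over orderings controls this noise.

Let $\bar f(b)$ be the average of $f_t(b)$ over the prediction blocks. We estimate $Ef$ by
$$\tilde f=\frac1{s!}\sum_{\emptyset\ne S\subseteq\{1,\dots,s\}}(-1)^{s-|S|}|S|^s\,\bar f\Big(\frac1{|S|}\sum_{k\in S}\tilde\beta_k\Big).\tag{3}$$
This is the classical polarization formula. For $s=2$ it has the form of the half-sample jackknife of Quenouille (1949). For the MSPE it averages the product of the two forecast errors produced by $\tilde\beta_1$ and $\tilde\beta_2$. Koltchinskii and Li (2023) similarly insert independent estimates into the separate arguments of a Taylor polynomial.

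**Assumption 4** *With $\bar\alpha_g$ the absolute regularity coefficient of $\{w_t\}$ at lag $g$,*

(i) *$\eta\le C_0^{-2}$, $n\eta c_0^2\ge8\log R$ and $n=O(\log^3R)$,*

(ii) *$ng/\min(P,R)\to0$ and $n\bar\alpha_g\to0$.*

The choice $\eta=1/\log R$, $n\approx\log^3R$ satisfies (i) for large $R$ without knowledge of $c_0$ and $C_0$. Part (ii) involves absolute regularity at only one lag, which may be almost as long as the shorter sample.

# 3 Problem with zero expected score

Suppose that $Q_{\partial f}=0$, as for the MSPE with $z_t=x_t$. We first record two limits on any procedure.

**Proposition 1** *Let $p=1$, $z_t=x_t$, $f_t=u_t^2$ and $T=R+P$.*

(a) *If $m/T\to\infty$, no estimator of $Ef$ is $\sqrt T$-consistent uniformly over IID Gaussian models with $E[x_tx_t']=I_m$, $\|\beta\|\le1$ and $E[u_t^2]\in[1/2,1]$.*

(b) *If $m$ is even and $m\log T/T\to\infty$, there is no $a>0$ for which some estimator of $Ef$ is $T^a$-consistent uniformly over IID models with $E[u_t|x_t]=0$, $|u_t|\le1$, $|x_{t,i}|\le\sqrt2$ and the eigenvalues of $E[x_tx_t']$ in $[1/2,3/2]$.*

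Part (a) is essentially known (Verzelen and Gassiat, 2018). It shows that $m\asymp R$ is the largest possible order when $P\asymp R$. Part (b) shows that this order is unattainable under coordinatewise moment bounds. Its proof adapts moment matching arguments for discrete models (Wu and Yang, 2016; Zeng et al., 2024).

With $\kappa=\|f_t-Ef\|_{4\nu}$, define
$$\sigma_0^2=\frac{V_f}P+\frac{\operatorname{tr}(V_{\partial f}\Sigma_\beta)}{PR}+\frac s{2(s-1)}\frac{\operatorname{tr}\big((Q_{\partial^2f}\Sigma_\beta)^2\big)}{R^2},\qquad\tau^2=\frac{\kappa^2}P+\frac m{PR}+\frac m{R^2}.$$
Each term of $\sigma_0^2$ is at most a constant multiple of the corresponding term of $\tau^2$.

**Assumption 5** *As $P,R,m\to\infty$,*

(i) *$m/R\le\gamma_0$,*

(ii) *$\liminf\sigma_0/\tau>0$,*

(iii) *the criterion is polynomial, or $(nm/R)^{s+1}=o(\tau^2)$.*

Part (ii) is a nondegeneracy condition. It holds if $V_f\ge c$ and $Pm/R^2=O(1)$. It holds however fast $P$ grows if $V_f\ge c$, $\underline\lambda(V_{zu})\ge c$ and $\|Q_{\partial^2f}\|_F^2\ge cm$. The last inequality is automatic for the MSPE with $z_t=x_t$. When $V_f\ge c$, condition (1) implies all of Assumption 5 with $s=2$.

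**Theorem 1** *There is $\gamma_0>0$, depending only on $p$, $\nu$, $s$ and the constants in Assumptions 1–3, such that under Assumptions 1–5 and $Q_{\partial f}=0$,*
$$\frac{\tilde f-Ef}\sigma\xrightarrow{d}\mathcal N(0,1)$$
*for a nonrandom sequence $\sigma$ satisfying*
$$1-o(1)\le\sigma^2/\sigma_0^2\le1+O(m/R)+o(1).$$
*If in addition $V_f\ge c$, $m/R\to0$ and $Pm/R^2\to0$, then $\sqrt{P/V_f}\,(\tilde f-Ef)\xrightarrow{d}\mathcal N(0,1)$.*

When $m\asymp R$, terms of every order in the estimation noise can contribute to $\sigma^2$, so estimating $\sigma_0^2$ is not enough. Let $\epsilon\in\{-1,1\}^N$ select one half of each block. Let $\tilde f^\epsilon$ be the result of (2)–(3) when every block is replaced by its selected half. Define
$$\hat\sigma^2=\Big(2^{-N}\sum_\epsilon\tilde f^\epsilon\Big)^2-2^{-N}\sum_\epsilon\tilde f^\epsilon\tilde f^{-\epsilon},\qquad t_2=\frac{\tilde f-Ef}{\sqrt{|\hat\sigma^2|}}.$$
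This combines half-sampling (McCarthy, 1969) with the unbiased variance estimator for U-statistics (Wang and Lindsay, 2014).

**Theorem 2** *Under the conditions of Theorem 1, $\hat\sigma^2/\sigma^2\xrightarrow{p}1$ and $t_2\xrightarrow{d}\mathcal N(0,1)$.*

**Remark.** For a non-polynomial criterion with $V_f\ge c$ and $P=O(R)$, Assumption 5 holds if $nm=o(R^{s/(s+1)})$. The linear-exponential loss with uniformly sub-Gaussian data satisfies Assumption 3 for every $s$. With the extension in section 4, it therefore admits $m=R^{1-a}$ for any $a\in(0,1)$.

**Remark.** Since (2) is affine in $b_{h-1}$, the average over orderings can be computed recursively over subsets of a group, using $O(n^22^n)$ matrix-vector products. With constant $\eta$ and $n\asymp\log R$, the test takes time polynomial in the sample size, although the degree may be high.

**Example.** Consider a zero mean Gaussian first order vector autoregression of dimension $O(m)$. Let the innovation covariance have eigenvalues in $[c,C]$, and let the $i$th power of the coefficient matrix have norm at most $C\rho^i$, $\rho<1$. Predict one variable from any $m$ of the lagged variables and use the MSPE.

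The canonical correlations at lag $i$ are $O(\rho^i)$. Hence $\alpha_i=O(\rho^i)$ and, by Pinsker's inequality, $\bar\alpha_i=O(\sqrt m\rho^i)$. Also $V_f=2\sum_h\operatorname{cov}(u_0,u_h)^2\ge c$. Theorem 2 thus applies with $P\asymp R$, $g=\lceil\log^2R\rceil$ and $m\le\gamma_0R$. In general the feedback here lasts indefinitely, and omitted variables make the errors serially correlated.

# 4 Problem with non-zero expected score

Now allow $Q_{\partial f}\ne0$, as in a test of forecast unbiasedness or for the MSPE with endogenous predictors. The statistic does not change, so the researcher need not know which case applies.

**Theorem 3** *Add $Q_{\partial f}'\Sigma_\beta Q_{\partial f}/R$ to $\sigma_0^2$ and $\|Q_{\partial f}\|^2/R$ to $\tau^2$. Under Assumptions 1–5, the two displayed conclusions of Theorem 1 and both conclusions of Theorem 2 hold without the condition $Q_{\partial f}=0$.*

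In particular, if $V_f\ge c$, $P=O(R)$ and $m/R\to0$, then
$$P\sigma^2=V_f+\frac PR\,Q_{\partial f}'\Sigma_\beta Q_{\partial f}+o(1).$$
This is the classical variance for the fixed scheme, which Anatolyev (2007) justifies under $m^3/R\to0$. His result also lets $\|Q_{\partial f}\|$ diverge, a case that Assumption 3 excludes.

# 5 Application

Consider two linear projections of the same variable, on $x_{1,t}\in\mathbb R^{m_1}$ and $x_{2,t}\in\mathbb R^{m_2}$. Take $p=s=2$, $m=m_1+m_2$, $z_t=x_t=\operatorname{diag}(x_{1,t},x_{2,t})$ and $f_t=u_{2,t}^2-u_{1,t}^2$. The criterion is polynomial with zero expected score, and neither model has to be correct. Suppose Assumptions 1–4 and 5(i) hold.

For non-nested models with $V_f\ge c$, Theorem 2 gives a valid test of equal accuracy whenever $Pm/R^2=O(1)$.

For nested models, $x_{1,t}=\Gamma x_{2,t}$ with a selection matrix $\Gamma$. The null implies $u_{1,t}=u_{2,t}$, so $\kappa=V_f=0$. With fixed $m$ this degeneracy leads to nonstandard limits for many statistics (Clark and McCracken, 2001). Let $V$ be the long-run variance of $x_{2,t}u_{2,t}$, let $Q_k=E[x_{k,t}x_{k,t}']$, and put $\Lambda=Q_2^{-1}-\Gamma'Q_1^{-1}\Gamma$. Substitution gives
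$$\sigma_0^2=4\operatorname{tr}\big((\Lambda V)^2\big)\Big(\frac1{PR}+\frac1{R^2}\Big).$$
The matrix $Q_2^{1/2}\Lambda Q_2^{1/2}$ is a projection of rank $m_2-m_1$. Assumption 5(ii) therefore holds if $\underline\lambda(V)\ge c$ and $m_2-m_1\ge cm$. The same statistic and the same normal critical values then serve in both cases. Liao and Shi (2020) obtain a related property for sieve models with independent data and more slowly growing dimension.

# Conclusion

Population predictive ability can be tested with correct asymptotic size when the number of predictors is proportional to the regression sample, even in misspecified time series models. The result is optimal in order, but the constant $\gamma_0$ delivered by the proof is small and we have not determined its best value. We have also not treated non-polynomial criteria with $m\asymp R$, rolling or recursive schemes, or finite sample performance.

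# A Appendix: auxiliary results

In appendices A and B, Assumptions 1–4 hold, $m\to\infty$, $m\le R$, and $R$ is large. Assumption 4(i) implies $n\to\infty$.

The $2N$ halves are at least $g$ periods apart. Their joint law is therefore within total variation distance $2N\bar\alpha_g\to0$ of the product of their marginal laws (Yu, 1994, Corollary 2.7). Our statistics depend only on the halves, and the theorems concern convergence in distribution and in probability. *We therefore take the halves to be independent.* The regression blocks are then IID with $\ell\sim R/(sn)$ observations each. The prediction blocks are IID with $\ell_0\sim P/n$ observations each. Both sizes diverge.

For a function $G_t$ of $w_t$, its *standardized sum* over a block of size $L$ is $L^{-1/2}\sum_t(G_t-EG_t)$. Call $G_t$ *admissible* if it is an $m\times m$, $m\times1$, $1\times m$ or $1\times1$ matrix of rank at most $p$, and $\|a'G_tv\|_{4\nu}\le1$ for all conformable unit vectors $a,v$. Admissibility is preserved by transposition, and by multiplication on either side by a nonrandom matrix or vector of norm at most one.

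A *tensor* is an array with several indices, and its Frobenius norm is the square root of the sum of its squared entries. To *contract* two tensors along a common index is to multiply them and sum over that index.

**Lemma 1** *Let $Y$ and $\tilde Y$ be the standardized sums of admissible $G_t$ and $\tilde G_t$ over the same block, of size $L$.*

(a) *If $G_t$ is scalar, then $\|Y\|_4\le C$, and $EY^2$ is within $C/L$ of the long-run variance of $G_t$.*

(b) *Let the tensor $M=E[Y\otimes\tilde Y]$ have $d\le4$ indices of range $m$. Then $\|M\|_F\le Cm^{d/4}$. Contracting any one index of $M$ with a unit vector leaves Frobenius norm at most $Cm^{(d-1)/4}$.*

**Proof.** It suffices to treat one half. Put $\alpha_0=1$. We use Davydov's inequality: variables separated by $h$ periods satisfy $|\operatorname{cov}(X,X')|\le8\alpha_h^{1-1/r-1/r'}\|X\|_r\|X'\|_{r'}$ when $1/r+1/r'<1$ (Doukhan, 1994, section 1.2.2).

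(a) The inequality gives $\sum_h|h|\,|\operatorname{cov}(G_0,G_h)|\le C$, which proves the second claim. For the first, center $G_t$ and take $t_1\le\dots\le t_4$ with largest spacing $h$. Splitting the product at that spacing gives
$$|E[G_{t_1}G_{t_2}G_{t_3}G_{t_4}]|\le C\alpha_h^{1-1/\nu}+|E[G_{t_1}G_{t_2}]\,E[G_{t_3}G_{t_4}]|.$$
There are at most $3L(h+1)^2\le3L^2(h+1)$ such quadruples. Both terms therefore sum to $O(L^2)$.

(b) Let $M_h=E[G_0\otimes\tilde G_h]-EG_0\otimes E\tilde G_0$. For nonrandom matrices $B,\tilde B$ of rank at most $p$, their singular value decompositions and Davydov's inequality give
$$|\langle M_h,B\otimes\tilde B\rangle|\le8p\,\alpha_{|h|}^{1-1/(2\nu)}\|B\|_F\|\tilde B\|_F.$$
Integrate over $(B,\tilde B)$, first with the law of $(G_0,\tilde G_h)$ and then with the product of its marginals. The difference between the two integrals of the inner product is $\|M_h\|_F^2$. Since $E\|G_0\|_F^2\,E\|\tilde G_0\|_F^2\le m^d$, we obtain
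$$\|M_h\|_F^2\le C\alpha_{|h|}^{1-1/(2\nu)}m^{d/2}.$$
Monotonicity of $\alpha_h$ and Assumption 1(i) give $\alpha_h^{1-1/\nu}\le Ch^{-2}$. Hence
$$\|M\|_F\le\sum_h\|M_h\|_F\le Cm^{d/4}\sum_h(1+|h|)^{-(2\nu-1)/(2\nu-2)}\le Cm^{d/4}.$$
Contracting an index with a unit vector replaces $G_t$ or $\tilde G_t$ by an admissible function with one index fewer. This gives the last claim. ∎

A *word* of length $j$ is a product
$$\zeta(i_1,\dots,i_j)=Y^{(1)}_{i_1}\cdots Y^{(j)}_{i_j},$$
evaluated at distinct regression blocks. Here $Y^{(h)}_i$ is the standardized sum over block $i$ of an admissible function $G_t^{(h)}$, which is $m\times m$ for $h<j$ and $m\times1$ for $h=j$.

The next lemma shows that the $j!$ rearrangements of a word add up, to within a factor $C^j$, as if they were orthogonal. The idea is related to the suppression of crossing terms in free probability (compare Bandeira, Boedihardjo and van Handel, 2023). Here we need a separate gain at each place where two orderings differ.

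**Lemma 2** *For any word of length $j\le n$ and any unit vector $v$,*
$$E\Big(\sum_\pi v'\zeta(\pi_1,\dots,\pi_j)\Big)^2\le j!\,C^j\big(m+2nm^{7/8}\big)^{j-1},$$
*where the sum is over permutations of $1,\dots,j$.*

**Proof.** Absorb $v$ into the first factor. Because the blocks are IID, the left side is $j!\sum_\pi I(\pi)$, where
$$I(\pi)=E[\zeta(1,\dots,j)\,\zeta(\pi_1,\dots,\pi_j)].$$
Write out the matrix products and take expectations block by block. Then $I(\pi)$ is the contraction of tensors $M_1,\dots,M_j$ of the type in Lemma 1(b). There is one summation index for each edge of the path $1,\dots,j$ and one for each edge of the path $\pi_1,\dots,\pi_j$. If $M_i$ has $d_i$ indices, then $\sum_id_i=4(j-1)$.

By the Cauchy–Schwarz inequality, contracting two tensors along all their common indices gives Frobenius norm at most the product of their norms. Repeating this bounds a complete contraction by the product of the Frobenius norms, provided each index belongs to exactly two different tensors.

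Call $i<j$ a *break* if $i$ and $i+1$ are not neighbors in $\pi$. At a break, $M_i$ and $M_{i+1}$ share exactly one index, so their contraction is a matrix product. Its Frobenius norm is at most the spectral norm of the first matrix times the Frobenius norm of the second. By the two claims of Lemma 1(b), this is at most
$$Cm^{(d_i-1)/4}\cdot Cm^{d_{i+1}/4}.$$
If $\pi$ has $r$ breaks, at least $r/2$ of them have the same parity and hence give disjoint pairs. Contracting these pairs first yields
$$|I(\pi)|\le C^jm^{j-1-r/8}.$$

The breaks cut $1,\dots,j$ into $r+1$ runs. Each run occupies consecutive positions in $\pi$, in increasing or decreasing order. The number of permutations with $r$ breaks is thus at most
$$\binom{j-1}r(r+1)!\,2^{r+1}\le2\binom{j-1}r(2j)^r.$$
Summing over $r$ gives $\sum_\pi|I(\pi)|\le2C^jm^{j-1}(1+2jm^{-1/8})^{j-1}$. ∎

Let $W$ be a function of the blocks in a set $A$ with $|A|\ge2$. Define $[W]=\sup|E[W\phi\psi]|$. The supremum is over divisions of $A$ into two nonempty parts, and over functions $\phi,\psi$ of the respective parts with $\|\phi\|_2=\|\psi\|_2=1$. The following counting argument is in the style of de Jong (1990).

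**Lemma 3** *Fix $J$. Attach at most $2^J$ variables to each nonempty set $A$ of at most $J$ blocks. Suppose each such variable $W$ is a function of the blocks in $A$ and vanishes when any one of them is integrated out. Suppose also that*
$$\|W\|_4\le C_JN^{-|A|/2},\qquad[W]\le C_Jm^{-1/2}N^{-|A|/2}\quad\text{if }|A|\ge2.$$

(a) *The sum of $|E[W_1W_2W_3W_4]|$, over quadruples in which some block belongs to at least three of the four sets, tends to zero.*

(b) *If $Z=\sum c_{W,W'}WW'$, where $|c_{W,W'}|\le1$ and the sum is over pairs whose sets intersect, then $\operatorname{var}(Z)\to0$.*

**Proof.** Fix the sizes of the four sets $A_1,\dots,A_4$, and let $L$ be their sum. Both $E[W_1W_2W_3W_4]$ and $\operatorname{cov}(W_1W_2,W_3W_4)$ are $O(N^{-L/2})$. Both vanish if some block occurs in exactly one set. If no block occurs exactly once and some block occurs at least three times, the union has at most $(L-1)/2$ elements. Such quadruples contribute $O(N^{-1/2})$ in total, which proves (a).

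For (b) it remains to treat the $O(N^{L/2})$ quadruples in which each block of the union occurs exactly twice. The covariance is zero unless $A_1\cup A_2$ meets $A_3\cup A_4$. In that case $A_1\ne A_2$, so $E[W_1W_2]=0$. Moreover, $B=A_1\cap A_2$ is a nonempty proper subset of one of the two sets, say $A_1$.

Integrating $W_1W_2$ over the blocks in $B$ leaves a function with $L^2$ norm at most $[W_1]\,\|W_2\|_2$. Since $W_3W_4$ does not involve $B$, the covariance is bounded by
$$[W_1]\,\|W_2\|_2\|W_3\|_4\|W_4\|_4=O(m^{-1/2}N^{-L/2}).$$
These quadruples contribute $O(m^{-1/2})$. ∎

# B Appendix: proofs related to Theorems 1–3

We use $\sigma_0$ and $\tau$ as defined in Theorem 3, which covers both cases. Put $Q=Q_{zx}$, $(n)_j=n!/(n-j)!$ and
$$\gamma=(m+2nm^{7/8})/R,\qquad\text{so that}\qquad m/R\le\gamma\le m/R+o(1).$$

For a regression block let $X_i=(\Delta_i,\xi_i)$, where $\Delta_i=\hat Q_i-Q$ and $\xi_i$ is the block average of $z_tu_t$. For a prediction block let $X_i$ collect the centered block averages of $F_{0,t},\dots,F_{s,t}$. Write the corresponding averages over the two halves as $X_i\pm X_i^*$. Then $X_i^*$ has mean zero and the same covariance as $X_i$, and it obeys the same fourth moment bounds.

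Suppose $W_A$ is a function of $(X_i)_{i\in A}$ that is linear in each $X_i$. For $D\subseteq A$, let $W_{A,D}$ be the result of replacing $X_i$ by $X_i^*$ for $i\in D$. It has the same second moments as $W_A$. Variables of this kind with different sets $A$ are uncorrelated.

**Lemma 4** *We have $\tilde\beta_k=\beta^\circ+\sum_A\delta_A$, where $A$ ranges over the nonempty subsets of group $k$ and $\delta_A$ is linear in each $X_i$, $i\in A$. With $j=|A|$,*

(a) *$\beta^\circ$ is nonrandom and $\|\beta^\circ-\beta\|\le CR^{-2}$,*

(b) *for a finite collection of words of length $j$ and weights with $\sum_\zeta|\omega_\zeta|\le C^j$,*
$$\delta_A=\frac1{(n)_j\,\ell^{j/2}}\sum_\zeta\omega_\zeta\sum_{\text{orderings of }A}\zeta(i_1,\dots,i_j),$$

(c) *$\|E[\delta_A\delta_A']\|\le\binom nj^{-1}C^j\gamma^{j-1}/R$,*

(d) *the sum $\Sigma_1=\sum_iE[\delta_{\{i\}}\delta_{\{i\}}']$ over one group satisfies $\|(R/s)\Sigma_1-\Sigma_\beta\|\to0$.*

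**Proof.** Put $e_h=b_h-\beta$, $i=i_{2h-1}$ and $\bar\imath=i_{2h}$. Then $e_0=-\beta$, and (2) reads
$$e_h=\big\{(I-\eta Q'Q)-\eta(Q'\Delta_i+\Delta_{\bar\imath}'Q+\Delta_{\bar\imath}'\Delta_i)\big\}e_{h-1}+\eta(Q'+\Delta_{\bar\imath}')\xi_i.$$
Multiply out, keeping intact the factor $I-\eta Q'Q$, whose norm is at most $1-\eta c_0^2$.

Let $\lambda>0$ solve $2C_0\lambda+\lambda^2=c_0^2/2$. Give a term with $j$ random factors the weight $\lambda^j$ times the product of the norms of its nonrandom factors. The expression in braces has total weight at most $1-\eta c_0^2/2$. The terms of $e_{n/2}$ that end in $e_0$ therefore have total weight at most
$$(1-\eta c_0^2/2)^{n/2}\|\beta\|\le CR^{-2}.$$
By summing a geometric series, the terms that end in some $\xi_i$ have total weight at most $2(C_0+\lambda)\lambda/c_0^2$.

The only nonrandom term is $-(I-\eta Q'Q)^{n/2}\beta$, which gives (a). By Assumption 1(ii), each random factor is a constant times $\ell^{-1/2}$ times the standardized sum of an admissible function. After normalizing and absorbing the nonrandom factors, each random term is a multiple of a word, since it uses no block twice. Averaging over orderings replaces its $j$ blocks by an average over all $(n)_j$ ordered $j$-tuples. This proves (b).

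By (b), Lemma 2 and Minkowski's inequality,
$$\binom nj\|E[\delta_A\delta_A']\|\le\frac{C^j(\gamma R)^{j-1}}{(n)_j\,\ell^j}.$$
Since $(n)_j\ge(n/e)^j$ and $n\ell\sim R/s$, part (c) follows.

Finally, apart from terms of total weight $O(R^{-2})$,
$$\sum_i\delta_{\{i\}}=\sum_{h=0}^{n/2-1}(I-\eta Q'Q)^h\eta Q'\,\frac1n\sum_i\xi_i=\big\{I-(I-\eta Q'Q)^{n/2}\big\}Q^{-1}\frac1n\sum_i\xi_i.$$
Lemma 1(a), applied in each direction, gives (d). ∎

Let $\Phi$ be the statistic (3) computed from the Taylor polynomial in Assumption 3, without $r_t$. Re-expand that polynomial about $\beta^\circ$ and call its coefficients $F^\circ_{q,t}$. By Lemma 4(a), for unit vectors,
$$\|(F^\circ_{q,t}-F_{q,t})[v_1,\dots,v_q]\|_{4\nu}\le CR^{-2}.\tag{4}$$

Put $d_k=\tilde\beta_k-\beta^\circ$, and let $\bar F_q^\circ$ be the average of $F^\circ_{q,t}$ over the prediction blocks. The part of $\Phi$ of degree $q$ is
$$\frac1{s!}\sum_S(-1)^{s-|S|}\sum_{k_1,\dots,k_s\in S}\bar F^\circ_q[d_{k_1},\dots,d_{k_q}].$$
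By inclusion and exclusion, only the tuples that are permutations of $1,\dots,s$ survive. Hence
$$\Phi=\sum_{S\subseteq\{1,\dots,s\}}\binom s{|S|}^{-1}\bar F^\circ_{|S|}[d_k:k\in S].$$

Write $\bar F^\circ_q=EF^\circ_{q,t}+\sum_iH_{q,i}$, where $H_{q,i}$ is $n^{-1}\ell_0^{-1/2}$ times the standardized sum of $F^\circ_{q,t}$ over prediction block $i$. Lemma 4 then gives the Hoeffding decomposition
$$\Phi=EF^\circ_{0,t}+\sum_{A\ne\emptyset}W_A,\qquad W_A=\binom sq^{-1}H[\delta_{A_k}:k\in S].\tag{5}$$
Here $A_k$ is the part of $A$ in group $k$, $S=\{k:A_k\ne\emptyset\}$ and $q=|S|$. The form $H$ is $EF^\circ_{q,t}$ if $A$ has no prediction block, $H_{q,i}$ if $i$ is its only prediction block, and zero otherwise. Define
$$\sigma^2=\operatorname{var}(\Phi)=\sum_{A\ne\emptyset}EW_A^2.$$

**Lemma 5** *If $\gamma_0$ is small enough and $m/R\le\gamma_0$, then*

(a) *$\sum_{|A|>J}2^{|A|}EW_A^2\le C2^{-J}\tau^2$ for every $J\ge0$,*

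(b) *$-o(\tau^2)\le\sigma^2-\sigma_0^2\le(Cm/R+o(1))\tau^2$.*

**Proof.** By independence,
$$EW_A^2\le E\|H\|_F^2\prod_{k\in S}\|E[\delta_{A_k}\delta_{A_k}']\|.$$
A $q$-linear form bounded by $C$ on unit vectors has squared Frobenius norm at most $C^2m^{q-1}$, as is seen by fixing all but one index. Thus Assumption 3, (4) and Lemma 1(a) give, for $q\ge1$,
$$\|EF^\circ_{1,t}\|^2\le2\|Q_{\partial f}\|^2+CR^{-4},\qquad\|EF^\circ_{q,t}\|_F^2\le Cm^{q-1},$$
$$\sum_iEH_{0,i}^2\le C(\kappa^2+R^{-4})/P,\qquad\sum_iE\|H_{q,i}\|_F^2\le Cm^q/P.$$

Sum the product over $k$ across all choices of $j'\ge1$ regression blocks that meet exactly $q$ groups. By Lemma 4(c), the result is at most $C^{j'}\gamma^{j'-q}R^{-q}$. Using $m/R\le\gamma$, the sets of size $j$ therefore contribute to $\sigma^2$ at most
$$\begin{cases}C(\kappa^2+R^{-4})/P&\text{with a prediction block, }q=0\ (j=1),\\ C^j\gamma^{j-2}\,m/(PR)&\text{with a prediction block, }q\ge1\ (j\ge2),\\ C^j\gamma^{j-1}(\|Q_{\partial f}\|^2+R^{-4})/R&\text{with no prediction block, }q=1\ (j\ge1),\\ C^j\gamma^{j-2}\,m/R^2&\text{with no prediction block, }q\ge2\ (j\ge2).\end{cases}$$
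For this $C\ge1$ choose $\gamma_0=1/(8C)$. Then $2C\gamma\le1/2$ eventually, and (a) follows.

The terms containing a positive power of $\gamma$ are nonnegative and sum to at most $C\gamma\tau^2$. The remaining terms are those with the smallest $j$ in each line. Their exact sums are, in order,
$$\operatorname{var}(\bar F^\circ_0),\qquad\frac1s\operatorname{tr}\big(\operatorname{var}(\bar F^\circ_1)\Sigma_1\big),\qquad\frac1s(EF^\circ_{1,t})'\Sigma_1(EF^\circ_{1,t}),\qquad\binom s2^{-1}\operatorname{tr}\big((EF^\circ_{2,t}\,\Sigma_1)^2\big).$$
By (4) and Lemmas 1(a) and 4(d), these add up to $\sigma_0^2+o(\tau^2)$. ∎

**Lemma 6** *For fixed $J$, the variables $W_{A,D}/\tau$ with $D\subseteq A$ and $1\le|A|\le J$ satisfy the hypotheses of Lemma 3.*

**Proof.** Only the two norm bounds need proof. The argument uses only independence and fourth moment bounds, so it is the same for every $D$. Let $j=|A|$. For $j=1$ the bound follows directly from Lemmas 1(a) and 4(b) and from (4).

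Let $j\ge2$. By (5), $W_A$ is a linear combination of expressions $Z=U[\zeta_1,\dots,\zeta_q]$. The $\zeta_k$ are words, and $U$ is either $EF^\circ_{q,t}$ or a standardized sum of $F^\circ_{q,t}$. In the two cases, the absolute coefficients sum to at most
$$C_JN^{-j/2}R^{-j/2}\qquad\text{and}\qquad C_JN^{-j/2}R^{-(j-1)/2}P^{-1/2}.$$
Since $m\le R$ and $\tau^2\ge m/R^2+m/(PR)$, it suffices to show that
$$\|Z\|_4\le C_Jm^{(j-1)/2},\qquad[Z]\le C_Jm^{(j-2)/2}.\tag{6}$$

A matrix factor $Y$ satisfies $\big\|\,\|Y'v\|\,\big\|_4\le C\sqrt m\|v\|$ by Minkowski's inequality. Conditioning successively, a word of length $j_k$ has $\|v'\zeta_k\|_4\le C_Jm^{(j_k-1)/2}\|v\|$. The same argument, applied to one index of $U$ at a time, gives
$$\|Z\|_4\le C_J\big\|\,\|U\|_F\big\|_4\prod_km^{(j_k-1)/2}.$$
For nonrandom $U$ we have $\|U\|_F\le Cm^{(q-1)/2}$ and $\sum j_k=j$. For random $U$ we have $\big\|\,\|U\|_F\big\|_4\le Cm^{q/2}$ and $\sum j_k=j-1$. This proves the first bound in (6).

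For the second bound, absorb $U$ into the adjacent factor if it is a nonrandom vector. Expand each random factor in an orthonormal basis of the span of its entries in $L^2$. This turns it into a nonrandom tensor with one additional *noise index*. Every resulting tensor is bounded by $C$ on unit vectors and has $d\ge2$ indices, all of range $m$ except possibly the noise index.

Call a tensor with $d\ge2$ indices *flat* if every matrix formed by dividing its indices into nonempty row and column sets has norm at most $C_Jm^{(d-2)/2}$. Each of our tensors is flat. Indeed, leave one row index and one column index free, including the noise index if there is one. The matrix then consists of $m^{d-2}$ submatrices of norm at most $C$.

Contracting two flat tensors along a single index preserves flatness. To see this, divide the remaining indices into nonempty row and column sets. Each tensor retains at least one index, so we can label the tensors so that the first has a row index and the second has a column index. Treat the common index as a column index of the first and a row index of the second, giving matrices $M_1$ and $M_2$. The contraction is $(M_1\otimes I)(I\otimes M_2)$, whose norm is at most $\|M_1\|\|M_2\|$. The quantity $d-2$ is additive under such a contraction, as required.

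Now $Z$ is assembled by a bounded number of these contractions, and only its $j$ noise indices remain at the end. Its coefficient tensor is therefore flat, which is the second bound in (6). ∎

**Proof of Theorems 1–3.** Lemma 5(b) and Assumption 5(ii) give the stated bounds on $\sigma^2/\sigma_0^2$, and also $\sigma\asymp\tau$. By (4), $E\Phi-Ef=O(R^{-2})=o(\tau)$.

*Step 1: normality of $\Phi$.* Fix a large $J$ and put
$$\sigma_J^2=\sum_{|A|\le J}EW_A^2,\qquad Z_i=\sigma_J^{-1}\sum_{|A|\le J,\ \max A=i}W_A.$$
By Lemma 5(a), $\sigma_J\asymp\tau$. The $Z_i$ are martingale differences with $\sum_iEZ_i^2=1$. Lemmas 3 and 6 give $\sum_iZ_i^2\xrightarrow{p}1$ and $\sum_iEZ_i^4\to0$.

A martingale difference array with $E\max_iZ_i^2\to0$ and $\sum_iZ_i^2\xrightarrow{p}1$ has an asymptotically standard normal sum (McLeish, 1974, Theorem 2.3). The omitted terms of (5) have variance at most $C2^{-J}\sigma^2$. Letting $R\to\infty$ and then $J\to\infty$ gives $(\Phi-Ef)/\sigma\xrightarrow{d}\mathcal N(0,1)$.

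*Step 2: the variance estimator for $\Phi$.* The half-sample version $\Phi^\epsilon$ is obtained by replacing each $X_i$ by $X_i+\epsilon_iX_i^*$. Thus
$$\Phi^\epsilon=\Phi+\sum_{D\ne\emptyset}\Phi_D\prod_{i\in D}\epsilon_i,\qquad\Phi_D=\sum_{A\supseteq D}W_{A,D}.$$
The products of signs are orthonormal under the uniform distribution of $\epsilon$. The variance estimator computed from $\Phi^\epsilon$ is therefore
$$\hat V=\sum_{D\ne\emptyset}(-1)^{|D|+1}\Phi_D^2,$$
a sample version of the iterated jackknife identity of Bousquet and Houdré (2019).

Let $\hat V_J$ be the same expression with each $\Phi_D$ restricted to $|A|\le J$. By Lemma 5(a), $\sum_DE\Phi_D^2\le C\tau^2$, and the omitted parts have total second moment at most $C2^{-J}\tau^2$. The Cauchy–Schwarz inequality gives $E|\hat V-\hat V_J|\le C2^{-J/2}\tau^2$. Next,
$$E\hat V_J=\sum_{|A|\le J}EW_A^2\sum_{\emptyset\ne D\subseteq A}(-1)^{|D|+1}=\sigma_J^2.$$
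Every product in $\hat V_J$ involves two sets that contain the same nonempty $D$. Hence $\operatorname{var}(\hat V_J)=o(\tau^4)$ by Lemmas 3(b) and 6. It follows that $\hat V/\sigma^2\xrightarrow{p}1$. For a polynomial criterion, $\tilde f=\Phi$ and $\hat\sigma^2=\hat V$, so nothing more is needed.

*Step 3: the remainder.* Suppose the criterion is not polynomial. Since $\tau\to0$, Assumption 5(iii) implies $nm/R\to0$, and hence $n\gamma\to0$. Expand the half-sample estimate $\tilde\beta_k^\epsilon$ in products of signs as in Step 2, now including $D=\emptyset$. Over the subsets of one group, $\sum_Dn^{-|D|}\le e$. The Cauchy–Schwarz inequality and Lemma 4(c) then give
$$E\max_\epsilon\|\tilde\beta_k^\epsilon-\beta^\circ\|^2\le e\sum_A(n+1)^{|A|}E\|\delta_A\|^2\le\frac{em}R\sum_{j\ge1}(n+1)^jC^j\gamma^{j-1}\le\frac{Cnm}R.$$
Also, $\tilde\beta_k$ is the average of the $\tilde\beta_k^\epsilon$. So every point at which the criterion is evaluated lies within a distance $\varrho=O_p(\sqrt{nm/R})$ of $\beta$, where $\varrho$ depends only on the regression sample.

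Condition on that sample. On the event $\varrho\le1$, Assumption 3(ii) bounds the conditional $L^2$ norms of $\tilde f-\Phi$ and of every $\tilde f^\epsilon-\Phi^\epsilon$ by $C\varrho^{s+1}=o_p(\tau)$. Therefore
$$\tilde f-\Phi=o_p(\tau),\qquad2^{-N}\sum_\epsilon(\tilde f^\epsilon-\Phi^\epsilon)^2=o_p(\tau^2).$$
Under the uniform distribution of $\epsilon$, the quantity $-\hat\sigma^2$ is the covariance of $\tilde f^\epsilon$ and $\tilde f^{-\epsilon}$. The variance of $\Phi^\epsilon$ under that distribution is $\sum_D\Phi_D^2=O_p(\tau^2)$. The Cauchy–Schwarz inequality gives $\hat\sigma^2-\hat V=o_p(\tau^2)$, so Steps 1 and 2 carry over to $\tilde f$.

Finally, under the additional conditions in Theorem 1, $P\sigma_0^2/V_f\to1$ and $\sigma/\sigma_0\to1$. This gives its last assertion. ∎

# C Appendix: proof of Proposition 1

In each part we construct two priors under which the laws of the data merge in total variation, while the values of $Ef$ are separated by more than the claimed rate. An estimator with that rate would distinguish the two priors, which is impossible.

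(a) Let $x_t\sim\mathcal N(0,I_m)$ and $h=\min(m/T,T)^{1/4}/\sqrt T$. Under the first prior, $\beta=0$ and $Ef=1$. Under the second, the entries of $\beta$ are independent random signs times $\sqrt{h/m}$, and $Ef=1-h$.

A Gaussian integral shows that the likelihood ratio has second moment
$$E(1-\beta'\check\beta)^{-T}\le E\exp(2T|\beta'\check\beta|),$$
where $\check\beta$ is an independent copy of $\beta$. The right side tends to one, because $\sqrt m\,\beta'\check\beta/h$ is uniformly sub-Gaussian and $Th/\sqrt m\to0$. The laws therefore merge, while $\sqrt T\,h\to\infty$.

(b) We may assume $a\le1/4$. Let $k=m/2$. Let $v_1,\dots,v_m$ be orthogonal vectors of squared length $m$ with entries bounded by $\sqrt2$, such as the discrete cosine basis. For each $t$, draw $i$ uniformly from $1,\dots,k$. Given $i$, let $(x_t,y_t)$ equal $(v_{2i-1},1)$, $(v_{2i-1},0)$ or $(v_{2i},0)$ with probabilities $1/8$, $\theta_i-1/8$ and $1-\theta_i$, where $\theta_i=(2+\cos\phi_i)/4$.

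The regression is saturated, and $E[x_tx_t']$ has eigenvalues $2\theta_i$ and $2(1-\theta_i)$. The model thus belongs to the stated class, and
$$Ef=\frac18-\frac1{16k}\sum_{i=1}^k\frac1{2+\cos\phi_i}.$$

Put $K=\lceil(a/4)\log T\rceil$. Under the first prior the $\phi_i$ are independent and uniform on $\{2\pi j/K:0\le j<K\}$. Under the second, this grid is shifted by $\pi/K$. The two priors agree on polynomials in $\cos\phi_i$ of degree below $K$.

The likelihood is a polynomial in $\cos\phi_i$ whose degree is at most the number of draws of $i$. The two laws of the data therefore coincide unless some $i$ is drawn at least $K$ times. That event has probability at most
$$k\Big(\frac{eT}{kK}\Big)^K\le eT\Big(\frac{eT}{kK}\Big)^{K-1}\to0,$$
because $T/(kK)\to0$ and $K\asymp\log T$.

With $\rho=2-\sqrt3$,
$$\frac1{2+\cos\phi}=\frac1{\sqrt3}\Big(1+2\sum_{r\ge1}(-\rho)^r\cos r\phi\Big).$$
The two prior means of $\cos r\phi$ differ only when $r$ is an odd multiple of $K$, and these terms all have the same sign. The prior means of $Ef$ therefore differ by at least $c\rho^K\ge cT^{-a/2}$. Under either prior, $Ef$ lies within $O_p(m^{-1/2})=o_p(T^{-a})$ of its mean. This gives the required separation. ∎
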